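# THE REACH OF A PREDICTOR: HOW FAR AHEAD THE HORIZON OF LINEARISATION CAN BE READ

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The step at which a model leaves its linearisation can be foreseen only a limited distance ahead, and we determine that distance. Anonymous (2027) proved that the initial Jacobian, residual and step size cannot predict this horizon, because they omit the model's lazy-training scale $\alpha$. We give the predictor $\alpha$, and let it probe the model and its Jacobian at $q$ adaptively chosen points. For gradient descent at squared error, it can then locate the horizon up to step $(1+o(1))(q+\frac32\alpha\log q)$, and in the worst case no further. For deterministic predictors the constant $\frac32$ becomes $1$. Beyond that step, models whose forecast never fails are indistinguishable from models whose forecast has failed for good, even when a probe returns derivatives of every order. These models have the same curvature scale, and their tangent kernels move by a vanishing amount. In particular, when $\alpha=o(K/\log K)$, deciding whether a forecast survives $K$ steps takes $(1-o(1))K$ probes, as many as training.

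## 1 INTRODUCTION

Knowing how nonlinear a model is does not tell us when its linearisation will fail. At squared error, the Jacobian and residual at initialisation give a forecast of the whole loss curve. Anonymous (2027) calls this computation the *read*, and calls the first step at which its predicted rate leaves a tolerance the *horizon*. Their Theorem 1 shows that no function of the read's inputs predicts the forecast's expiry, ranks it or bounds it from above. The witnesses are the lazy rescalings of one network, which share a read and differ only in scale.

That argument stops working once the predictor is told the scale, or may inspect the model at a second point. Indeed, the same theorem shows that three further passes recover the kernel's motion along the predicted residual, at a fixed step, as the scale tends to infinity. It does not say whether further passes can predict the horizon itself, and it leaves lower bounds on expiry open. We settle both questions.

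**Setting and terms.** Training is full-batch gradient descent at squared error with a fixed stable step. The *scale* $\alpha$ is the reciprocal of the Jacobian's Lipschitz constant, in units that make it a number of steps. A *probe* evaluates the model and its Jacobian at one point. The three passes above are covered by one probe, and a test on the first $q$ iterates of training by $q$ probes. A predictor's *reach* is the longest window in which it can locate the horizon. Logarithms are natural. The numbered results are proved in the appendices.

**Contributions.** **The reach, with its constant** (§3.1). The worst-case reach of $q$ probes is asymptotically $q+\frac32\alpha\log q$ with randomness and $q+\alpha\log q$ without it (Theorem 1).

**An impossibility result for every live read** (§3.2). Take any forecast that is still descending at the end of the window, and one spare parameter. We construct models with that read and a common scale whose horizons $q$ probes cannot predict, rank or bound in either direction. A predictor meets this limit as the tolerance shrinks (Theorem 2).

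**Lower bounds on expiry** (§3.3). The read alone gives none. The read and the scale together give one of the optimal order (Proposition 3).

**Related work.** The closest result is Theorem 1 of Anonymous (2027), which concerns $q=0$ with the scale withheld. Chizat et al. (2019) introduced the scale. Boix-Adserà & Littwin (2023) proved that gradient flow follows its linearisation for a time of order $\alpha$, and that this order is tight. Proposition 3(ii) is the counterpart of their theorem for the discrete rate. Our two theorems concern later times, at which some models of scale $\alpha$ have left their forecast and others have not.

Several ingredients are borrowed. Indistinguishability under an oracle is the method of Nemirovsky & Yudin (1983). Hiding signs in disjoint bumps goes back to Bakhvalov (1959). The resulting errors, $q^{-1}$ deterministically and $q^{-3/2}$ with randomness, are the known optimal rates for Lipschitz initial-value problems on a fixed interval (Kacewicz, 2004; Heinrich & Milla, 2008; Daun, 2011). Those upper bounds depend on the Lipschitz constant of the whole vector field, which here would cost a factor exponential in the number of steps.

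Our predictor refreshes the linearisation periodically, as do Goldwaser & Ge (2022) and exponential Rosenbrock methods (Hochbruck et al., 2009). It adds a random quadrature node, as randomised Runge–Kutta methods do (Kruse & Wu, 2017). That the accumulated residual governs the growth of perturbations appears in the mean-field analyses of Glasgow & Bruna (2026) and Wang & Yang (2026). The latter also amplify a small fluctuation with a quadratic unit, to separate width requirements. What is new here is the matching pair of bounds for the horizon, uniform in dimension and condition number.

## 2 THE READ, THE SCALE AND THE PROBES

Let $f:\mathbb R^d\to\mathbb R^m$ stack a model's outputs on $n$ examples. Train $\frac1{2n}\|f(w)-f^\star\|^2$ from $w_0$ at step size $\eta$. With $\varrho=\|f(w_0)-f^\star\|>0$, put
$$F(x)=\varrho^{-1}\big(f(w_0+\varrho\sqrt{\eta/n}\,x)-f^\star\big).$$
Gradient descent becomes
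$$x_0=0,\qquad x_{k+1}=x_k-g_k,\qquad g_k=J_k^\top r_k,\qquad r_k=F(x_k),\qquad J_k=DF(x_k).$$

We identify the *read* with the pair $A=DF(0)$, $p_0=F(0)$. Here $\|p_0\|=1$ and $AA^\top=\eta G(0)$, where $G=Df\,Df^\top/n$. We assume throughout that $\|A\|^2=\eta\lambda_{\max}(G(0))\le\frac12$. Anonymous (2027) trains at $0.3$.

The model has *scale* $\alpha$ if $DF$ is $(1/\alpha)$-Lipschitz in operator norm. If $Df$ is $\beta$-Lipschitz, one may take $\alpha=n/(\eta\beta\varrho)$. A lazy rescaling multiplies $\alpha$ by the rescaling factor. Thus $1/\alpha$ is an ingredient of degree $-1$, of the kind the earlier theorem shows a predictor must have.

The linearised run has residual $p_k=(I-AA^\top)^kp_0$ and gradient $v_k=A^\top p_k$. The two rates and the *rate error* are
$$R_{\rm true}(k)=\log\frac{\|r_k\|^2}{\|r_{k+1}\|^2},\qquad R_{\rm pred}(k)=\log\frac{\|p_k\|^2}{\|p_{k+1}\|^2},\qquad E_k=\Big|\log\frac{R_{\rm true}(k)}{R_{\rm pred}(k)}\Big|.$$
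We set $E_k=\infty$ unless $R_{\rm true}(k)$ is positive and finite. The *horizon* at tolerance $\tau$ is $H_\tau=\inf\{k:E_k>\tau\}$.

A read is *$\omega$-live at step $K\ge1$* if
$$\|p_K\|\ge\omega\qquad\text{and}\qquad\sqrt K\,\|v_K\|\ge\omega .$$
Such a forecast has descended a bounded number of decades and has not yet flattened out. It needs no spectral gap, and $G(0)$ may be singular.

A *predictor* knows the read, $\alpha$ and $K$. It makes at most $q$ adaptive probes, each returning $F(x)$ and $DF(x)$, and may compute freely between them. Given tolerances $0<\tau_1<\tau_2$, it *locates the horizon* if its output $\hat H$ satisfies
$$\min\{H_{\tau_1},K+1\}\le\hat H\le\min\{H_{\tau_2},K+1\}.$$
Training does this with $K+1$ probes. The two tolerances may be arbitrarily close in our positive results, and arbitrarily far apart in our negative ones. Throughout,
$$\chi=\tfrac32\ \text{ for randomised predictors},\qquad\chi=1\ \text{ for deterministic ones}.$$

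## 3 THE LIMIT ON PREDICTING THE HORIZON

### 3.1 The reach of $q$ probes is $q+\chi\alpha\log q$

**Theorem 1** (The reach of a predictor, proved in App. D). *Fix $\delta\in(0,1)$, $0<\omega\le\sqrt\delta/4$ and $0<\tau_1<\tau_2$. For all $q\ge q_0(\delta,\omega,\tau_1,\tau_2)$ and all $\alpha>0$ the following hold.*

*(i) If $K\ge(1+\delta)(q+\chi\alpha\log q)$, there is a read, $\omega$-live at $K$, on which no predictor locates the horizon of every model of scale $\alpha$. A randomised predictor succeeds with probability at most $\frac12+\delta$ on some model. This remains so under the promise that either $E_k\le\tau_1$ for all $k\ge0$, or $E_k>\tau_2$ for all $k\ge K$. The models are smooth, with three parameters and two outputs.*

*(ii) If $K\le(1-\delta)(q+\chi\alpha\log q)$, a predictor locates the horizon of every model of scale $\alpha$ whose read is $\omega$-live at $K$, in every dimension. For $\chi=\frac32$ it succeeds with probability at least $1-\delta$.*

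The first term of the reach is what training for $q$ steps would show. The second is all that prediction adds. When $1\ll K/\alpha\ll\log K$, a randomised predictor needs only $\exp((\frac23+o(1))K/\alpha)$ probes, and no smaller constant than $\frac23$ works for all live reads. The worst-case cost becomes linear in $K$ at $\alpha\approx2K/(3\log K)$.

### 3.2 Every live read has such a limit

For an individual read, each step is weighted by the residual that remains. Define
$$\Lambda_\tau(s)=\frac1\alpha\sum_{\max\{s,0\}\le k\le K}\|p_k\|^{\exp(-\tau)} .$$
This is computable from the read and the scale.

**Theorem 2** (The limit at a given read, proved in Apps. B and C). *Fix $\delta\in(0,\frac12)$, $\omega\in(0,1)$ and $0<\tau_1<\tau_2$. There are $q_0$ and $C$, depending only on these, such that the following hold for all $q\ge q_0$, all $K$ and $\alpha$, and every read that is $\omega$-live at $K$.*

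*(i) Suppose $\ker A\ne0$ and $\Lambda_0(q+\delta K)\ge(\chi+\delta)\log q$. Then there is a finite family of $C^\infty$ models of scale $\alpha$ with this read, divided into* faithful *and* expiring *members, with these properties.*

- *(a) A faithful member has $E_k\le\tau_1$ for all $k\ge0$. An expiring member has $E_K>\tau_2$. If $p_0$ is an eigenvector of $AA^\top$, an expiring member has $E_k>\tau_2$ for all $k\ge K$.*
- *(b) All members equal their linearisation near $0$, and their Jacobians have the same least Lipschitz constant. Their losses never increase, and $\|J_kJ_k^\top-AA^\top\|_F\le C\sqrt{\log K}/K$ at every step.*
- *(c) For $\chi=\frac32$, there are distributions on the faithful and on the expiring members under which the output laws of any randomised $q$-probe algorithm are within total variation $\delta$. For $\chi=1$, any deterministic $q$-probe algorithm gives the same output on some faithful and some expiring member. Both statements hold even if a probe returns derivatives of every order.*

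*(ii) Suppose $\Lambda_{\tau_1}(q-\delta K)\le(\chi-\delta)\log q$. Then a predictor with $q$ probes locates the horizon of every model of scale $\alpha$ with this read. For $\chi=1$ it is deterministic, and for $\chi=\frac32$ it succeeds with probability at least $1-\delta$.*

The condition $\ker A\neq0$ holds whenever parameters outnumber outputs. Taking $q=\lfloor(1-2\delta)K\rfloor$ in (i) shows that, if $\alpha=o(K/\log K)$, every such read needs $(1-o(1))K$ probes.

Part (c) excludes bounds in both directions. A lower bound on the horizon that is valid with probability $1-\delta$ exceeds $K$ with probability at most $2\delta$ on a random faithful member, whose horizon is infinite. An equally reliable upper bound is finite with probability at most $2\delta$ on a random expiring member. It also excludes ranking. Given one random member of each kind, swapping them changes an algorithm's output law by at most $2\delta$, as one sees by replacing them one at a time.

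Both parts rest on one mechanism. After $q$ probes, the position of the run is uncertain by a fraction $q^{-\chi+o(1)}$ of the distance travelled. Curvature multiplies this uncertainty by up to $1+\|r_k\|/\alpha$ per step. The horizon can be located until the product of those factors reaches $q^{\chi}$.

### 3.3 A lower bound on expiry needs the scale

**Proposition 3** (Lower bounds without probes, proved in App. D).

*(i) Every read with $v_0\neq0$ belongs to a smooth model with $E_k=\infty$ for all $k\ge0$, whose sufficiently lazy rescalings have $E_k=0$ for all $k\ge0$.*

*(ii) Fix $\omega$ and $\tau$. There are $C,c>0$ such that the following hold for every read that is $\omega$-live at $K$. If $\alpha\ge CK$, every model of scale $\alpha$ with this read has $H_\tau>K$. If $\alpha\le cK$, $K\ge C$ and $\ker A\neq0$, some such model has $H_\tau\le K$.*

## 4 CONCLUSION

The read alone says nothing about its horizon. With the scale, it guarantees a number of steps of order $\alpha$. With $q$ probes as well, the horizon can be located out to step $q+\frac32\alpha\log q$, to leading order. Past that step the worst case is a coin toss, although the kernel has barely moved. App. E states the limits of these claims.

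## A THE ESTIMATES BOTH PROOFS USE

Write $\varepsilon=1/\alpha$ and $L=\log q$. Positive constants $C,c$, and those implied by $O$ and $\asymp$, depend only on $\delta,\omega,\tau_1,\tau_2$. The symbol $o(1)$ refers to $q\to\infty$, uniformly in everything else.

Put $M=I-A^\top A$ and $Q(g)=2\|g\|^2-\|Ag\|^2$. Then $\sqrt Q$ is a norm between $\|\cdot\|$ and $\sqrt2\|\cdot\|$. Also $v_k=M^kv_0$ and $\|p_k\|^2-\|p_{k+1}\|^2=Q(v_k)$. For $\lambda\in[0,1]$ and $\|B\|\le1$,
$$\lambda(1-\lambda)^j\le\frac1{j+1},\qquad\|(I-B^\top B)^jB^\top\|\le\frac1{\sqrt{j+1}}.\tag{1}$$

**Lemma 4** (One step). *Let $\varepsilon\le\frac1{20}$, $r=F(x)$ and $J=DF(x)$, with $\|r\|\le2$ and $\|J\|^2\le\frac23$. Let $g=J^\top r$, and let $r_+,J_+,g_+$ be the same objects at $x-g$. Then*
$$\big|\,\|r\|^2-\|r_+\|^2-2\|g\|^2+\|Jg\|^2\big|\le3\varepsilon\|g\|^2,\qquad\|g_+-(I-J^\top J)g\|\le3\varepsilon\|g\|.$$
*Moreover $\|r\|^2-\|r_+\|^2\ge\|g\|^2$ and $\langle r_+,r\rangle\ge\frac14\|r\|^2$.*

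*Proof.* Taylor's theorem gives $r_+=(I-JJ^\top)r+z$ with $\|z\|\le\varepsilon\|g\|^2/2$. Also $\|g\|^2\le\frac23\|r\|^2\le\frac83$. Squaring the expansion gives the first inequality. The second follows from $g_+=(I-J^\top J)g+J^\top z+(J_+-J)^\top r_+$. The third follows from the first, since $\frac43-3\varepsilon\ge1$. Finally, $\langle r_+,r\rangle\ge(\frac13-\frac23\varepsilon)\|r\|^2$. ∎

**Lemma 5** (One run). *Let $\varepsilon\sqrt K\le\frac1{20}$ and $Z=\sqrt{1+7\varepsilon K}$. For $0\le i\le k\le K$, Lemma 4 applies at $x_k$, and $\|x_k\|\le\sqrt k$. With $s_k=(\|r_k\|^2-\|r_{k+1}\|^2)^{1/2}$,*
$$\sqrt k\,\|g_k\|\le Z,\qquad\|g_k-M^{k-i}g_i\|\le6\varepsilon Z\sqrt{k-i},\qquad\big|s_k-\sqrt{Q(g_k)}\big|\le3\varepsilon Z.$$

*Proof.* If Lemma 4 applies before step $k$, then $\|r_k\|\le1$ and $\sum_{j<k}\|g_j\|^2\le1$. Hence $\|x_k\|\le\sqrt k$, $\|J_k-A\|\le\varepsilon\sqrt k$ and $\|J_k\|^2\le\frac23$, which continues the induction.

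Lemma 4 gives $\|g_{j+1}\|^2\le(1+7\varepsilon)\|g_j\|^2-\|J_jg_j\|^2$. Multiplying by $j+1$ and summing,
$$k\|g_k\|^2+\sum_{j<k}(j+1)\|J_jg_j\|^2\le Z^2.\tag{2}$$
This contains the first bound.

Next, $J_j^\top J_j-A^\top A=A^\top(J_j-A)+(J_j-A)^\top J_j$. Unrolling the gradient recursion of Lemma 4 and using (1),
$$\|g_k-M^{k-i}g_i\|\le\varepsilon\sum_{j=i}^{k-1}\Big(\frac{\sqrt j\,\|g_j\|}{\sqrt{k-j}}+\sqrt j\,\|J_jg_j\|+3\|g_j\|\Big).$$
By (2) and Cauchy–Schwarz, the three sums are at most $2Z\sqrt{k-i}$, $Z\sqrt{k-i}$ and $3\sqrt{k-i}$.

Finally, $|s_k^2-Q(g_k)|\le\varepsilon(2\sqrt k+3)\|g_k\|^2$, while $s_k+\sqrt{Q(g_k)}\ge2\|g_k\|$. Dividing gives the third bound. ∎

**Lemma 6** (Gradients determine rates). *In the setting of Lemma 5, let the read be $\omega$-live at $K$, let $k\le K$, and let $\theta\ge\varepsilon Z\sqrt K$. Suppose $\|\tilde g_j-g_j\|\le\theta/\sqrt K$ for all $j\le k$, and put*
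$$\tilde\ell_k=1-\sum_{j<k}Q(\tilde g_j),\qquad\tilde R(k)=-\log\big(1-Q(\tilde g_k)/\tilde\ell_k\big).$$
*Suppose that $\max\{\tilde\ell_k,\|r_k\|^2\}\ge\omega'>0$, and that $\theta$ is small enough in terms of $\omega,\omega'$. Then, with $C=C(\omega,\omega')$,*
$$\Bigg|\sqrt{\frac{\tilde R(k)}{R_{\rm pred}(k)}}-\sqrt{\frac{R_{\rm true}(k)}{R_{\rm pred}(k)}}\Bigg|\le C\theta\Bigg(1+\sqrt{\frac{R_{\rm true}(k)}{R_{\rm pred}(k)}}\Bigg).$$
*In particular, if $\tilde g_j=v_j$ satisfies the hypothesis, then $E_k=O(\theta)$.*

*Proof.* Lemma 5 gives $|\sqrt{Q(\tilde g_j)}-s_j|\le5\theta/\sqrt K$. Since $\sum_{j<k}s_j^2=1-\|r_k\|^2\le1$, the triangle inequality in $\ell^2$ gives $|\tilde\ell_k-\|r_k\|^2|\le C\theta$. Both numbers are therefore at least $\omega'/2$.

Put $u=s_k/\|r_k\|$ and $\tilde u=(Q(\tilde g_k)/\tilde\ell_k)^{1/2}$. Then $|\tilde u-u|\le C\theta(u+K^{-1/2})$, and $u^2\le\frac{15}{16}$ by Lemma 4. The function $\sqrt{-\log(1-u^2)}$ is Lipschitz on $[0,0.99]$ and is at least $u$. Hence
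$$\big|\sqrt{\tilde R(k)}-\sqrt{R_{\rm true}(k)}\big|\le C\theta\big(\sqrt{R_{\rm true}(k)}+K^{-1/2}\big).$$
Divide by $\sqrt{R_{\rm pred}(k)}\ge\|v_k\|\ge\omega/\sqrt K$. For the last claim, $\tilde g_j=v_j$ gives $\tilde\ell_k=\|p_k\|^2\ge\omega^2$ and $\tilde R=R_{\rm pred}$. ∎

## B THE IMPOSSIBILITY, PROVED

This appendix proves Theorem 2(i). The linearised run serves as a clock. Slightly more than $q$ hidden signs push a spare parameter up or down as the clock passes them. A one-sided quadratic unit then amplifies the total if it is positive.

The hypothesis forces $q+\delta K\le K$. We take $q$ large throughout.

### B.1 The clock and the signs

Let $\gamma=\|v_K\|$, so that $\omega\le\gamma\sqrt K\le1$. Put $u_t=-v_K/\gamma$, and choose a unit vector $u_y\in\ker A$. These two vectors are orthogonal. Write $t=\langle x,u_t\rangle$ and $y=\langle x,u_y\rangle$.

The linearised iterates $\hat x_k=-\sum_{j<k}v_j$ have clock values $\hat t_k=\langle\hat x_k,u_t\rangle$. Let $\bar p_j=p_j/\|p_j\|$. Expanding in eigenvectors of $AA^\top$ and using (1), for $k\le j\le K$,
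$$\gamma\le\hat t_{k+1}-\hat t_k=\frac{\langle v_k,v_K\rangle}{\gamma}\le\frac1{K\gamma}\le\frac\gamma{\omega^2},\qquad\langle p_k,\bar p_j\rangle\ge\|p_j\|\ge\omega.\tag{3}$$

Let $N$ be the least even integer with $N\ge(1+\delta/20)q$, and set
$$P=\lfloor\delta K/20\rfloor,\qquad\ell=\lceil P/N\rceil\asymp K/q,\qquad k_1=q+5P.$$
Then $(N+1)\ell\le k_1-P$ and $K-(k_1+3P)\ge\delta K/2$.

Let $\nu$ be an even integer nearest to $\sqrt q\,L^{-1/4}$ if $\chi=\frac32$, and nearest to $\delta q/40$ if $\chi=1$. Call $b\in\{\pm1\}^N$ *admissible* if $\sum_ib_i=\pm\nu$ and every partial sum has absolute value at most $\nu L$. The family has one member for each admissible $b$. It is expiring if the sum is $+\nu$ and faithful otherwise.

Set
$$a=\frac{\ell\gamma}{KL},\qquad y_\circ=a\ell\nu,\qquad Y=\sqrt K\,L^{-3/4}.$$
Since $\ell\nu\le K$ and $y_\circ\asymp\sqrt K\nu/(q^2L)$,
$$y_\circ L\le\ell\gamma\asymp\sqrt K/q,\qquad\log(Y/y_\circ)=(\chi+o(1))L.\tag{4}$$

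### B.2 The models

**The bumps.** Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $[-\frac13,\frac13]$. For $1\le i\le N$ define
$$\varphi_i(t)=\varphi\Big(\frac{t-\hat t_{i\ell}}{\ell\gamma}\Big),\qquad W_i=\sum_{k=0}^K\varphi_i(\hat t_k)\langle p_k,\bar p_K\rangle,\qquad\kappa_b=\sum_{i=1}^Nb_i\frac{\ell}{W_i}\varphi_i .$$
By (3), the supports of the $\varphi_i$ are disjoint and lie in $(0,\hat t_{k_1-P})$, and $W_i\ge\omega^3\ell/4$. Hence $|\kappa_b^{(j)}|\le C(\ell\gamma)^{-j}$ for $j=0,1,2$. Let $S(y)=y\,\varphi(y/(8\ell\gamma))$, which equals $y$ for $|y|\le2\ell\gamma$.

**The amplifier's direction.** Define a step function of $t$ as follows:

- it is $0$ for $t<\hat t_{k_1+2P}$;
- it is $\bar p_{\min\{k+P,K\}}$ on $[\hat t_k,\hat t_{k+1})$, for $k_1+2P\le k<K$;
- it is $\bar p_K$ for $t\ge\hat t_K$.

Let $e(t)$ be its convolution with a smooth even probability density of support radius $P\gamma\asymp\sqrt K$. Then $\|e\|\le1$, $\|e'\|\le C/\sqrt K$ and $\|e''\|\le C/K$. Also $e=0$ for $t\le\hat t_{k_1+P}$.

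Put $\rho_k=\langle p_k,e(\hat t_k)\rangle\in[0,1]$. For $k_1+3P\le k\le K$, the vector $e(\hat t_k)$ is a convex combination of the $\bar p_j$ with $k\le j\le\min\{k+2P,K\}$. For these $k$, (3) gives $\rho_k\ge\|p_{\min\{k+2P,K\}}\|\ge\omega$. Therefore
$$\sum_{k=k_1}^{K-1}\rho_k\ge\sum_{j=q+10P}^K\|p_j\|\ge\alpha(\chi+\delta)L,\qquad\sum_{k=k_1}^{K-1}\rho_k\asymp K.\tag{5}$$

**The amplifier's strength.** Define $\varepsilon'>0$ by
$$\prod_{k=k_1}^{K-1}(1+\varepsilon'\rho_k)=Y/y_\circ.$$
At least $\delta K/2$ factors are at least $1+\varepsilon'\omega$, so $\varepsilon'\le CL/K=o(1)$. Taking logarithms then gives $\varepsilon'\sum_k\rho_k=(\chi+o(1))L$. By (5),
$$\varepsilon'\asymp L/K,\qquad\varepsilon'\le(1-\delta/2)/\alpha.\tag{6}$$

**The amplifier's profile.** Let
$$T_1(y)=\max\{0,\min\{y,(9Y-y)/2\}\},\qquad T_2(y)=\min\{\max\{y,0\},3Y\}-T_1(y).$$
Let $\psi_i'$ be the convolution of $T_i$ with a smooth even probability density of support radius $y_\circ/2$, and let $\psi_i(-\infty)=0$. These functions have the following properties.

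- Both vanish for $y\le-y_\circ/2$.
- On $[y_\circ/2,2Y]$ we have $\psi_1'(y)=y$, $0\le\psi_1(y)\le2y^2$ and $\psi_2=0$.
- Everywhere $|\psi_1'|\le3Y$ and $|\psi_1|\le CY^2$.
- For $y\ge Y/2$ we have $\psi_1'+\psi_2'\ge Y/2$.

The model is $F_b(x)=p_0+Ax-U(t,y)$, where
$$U(t,y)=a\,S(y)\kappa_b(t)\,\bar p_K+\varepsilon'\big[\psi_1(y)e(t)+\psi_2(y)\bar p_K\big].$$

**Proof of (b) and of the scale.** The two summands of $U$ have disjoint supports and vanish near $0$. The first has second derivatives of size $O(a/(\ell\gamma))=O(1/(KL))$.

For the second summand, $(T_1',T_2')$ takes only the values $(0,0)$, $(1,0)$ and $(-\frac12,\frac12)$. Its $yy$ derivative therefore has norm at most $\varepsilon'$, and this value is attained. Its other second derivatives are $O(\varepsilon'Y/\sqrt K)=o(\varepsilon')$. So the least Lipschitz constant of $DF_b$ is that of the second summand's derivative. It does not depend on $b$, and by (6) it equals $(1+o(1))\varepsilon'\le1/\alpha$.

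Everywhere $\|\partial_tU\|\le C/\sqrt K$ and $\|\partial_yU\|\le CL^{1/4}/\sqrt K$. Thus $\|DF_b\|^2\le\frac23$ everywhere. We apply App. A with the actual Lipschitz constant, which is of order $L/K$. By Lemma 4 the loss never increases, so $\|r_k\|\le1$ for all $k$.

Finally, $Au_y=0$, and $\|Au_t\|\le C/\sqrt K$ by (1). Expanding $DF_b=A-\partial_tU\,u_t^\top-\partial_yU\,u_y^\top$ gives $\|DF_bDF_b^\top-AA^\top\|_F\le C\sqrt L/K$. ∎

### B.3 The runs

Let $t_k,y_k$ be the coordinates of $x_k$. A subscript $k$ on $U$ denotes evaluation there. Put $\xi_k=x_k-y_ku_y-\hat x_k$. Then
$$\begin{gathered}r_k=p_k+A\xi_k-U_k,\qquad y_{k+1}=y_k+\langle\partial_yU_k,r_k\rangle,\\ \xi_{k+1}=M\xi_k+A^\top U_k+\langle\partial_tU_k,r_k\rangle u_t.\end{gathered}\tag{7}$$

The matrix $M$ does not increase the norm
$$\|\xi\|_*=K^{-1/2}\|\xi\|+\|A\xi\|+K^{1/2}\|A^\top A\xi\|.$$
For $s\in\{\frac12,1,\frac32\}$ we have $\lambda^s(1-\lambda)^j\le Cj^{-s}$ on $[0,1]$. Hence $\|A^\top\bar p_j\|_*\le C/K$ for $P\le j\le K$, and $\|u_t\|_*\le C/\sqrt K$.

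Each $U_j$ is a linear combination of $\bar p_P,\dots,\bar p_K$. Let $\mu_j$ bound both the sum of the absolute coefficients and $\sqrt K\|\partial_tU_j\|$. Then (7) gives
$$\|\xi_k\|_*\le\frac CK\sum_{j<k}\mu_j.\tag{8}$$

**The signs are summed.** For $k\le k_1$ put $\hat y_k=a\sum_{j<k}\kappa_b(\hat t_j)\langle p_j,\bar p_K\rangle$. Bump $i$ changes this sum monotonically by exactly $a\ell b_i$. So $|\hat y_k|\le y_\circ L$ and $\hat y_{k_1}=\pm y_\circ$.

We show by induction that $|y_k|\le2y_\circ L$ and $|t_k-\hat t_k|<P\gamma$ for $k\le k_1$. Suppose this holds for all $j<k$. At those steps the amplifier vanishes, and $S(y_j)=y_j$ by (4). We may therefore take $\mu_j=Cy_\circ/\sqrt K$. By (7) and (8),
$$\|\xi_j\|_*\le Cy_\circ/\sqrt K,\quad|t_j-\hat t_j|\le Cy_\circ\quad(j\le k),\qquad\|r_j-p_j\|\le Cy_\circ/\sqrt K\quad(j<k).\tag{9}$$
Comparing the increments of $y$ and $\hat y$,
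$$|y_k-\hat y_k|\le CKa\Big(\frac{y_\circ}{\ell\gamma}+\frac{y_\circ}{\sqrt K}\Big)\le\frac{Cy_\circ}L .$$
This closes the induction. It also shows that $y_{k_1}=(\pm1+O(1/L))y_\circ$, with the sign of $\sum_ib_i$.

**Faithful members never leave.** For $k<k_1$, equations (7) and (9) and the bound $\|\partial_yU_k\|\le Ca$ give $\|g_k-v_k\|=o(K^{-1/2})$. Lemma 6 gives $E_k=o(1)$.

At step $k_1$ the run lies in the open region $\{t>\hat t_{k_1-P},\ y<-y_\circ/2\}$, on which $U=0$. Before that step, both $AA^\top U_j$ and $Au_t$ are multiples of $AA^\top p_K$. So (7) reads
$$A\xi_{j+1}=(I-AA^\top)A\xi_j+c_jAA^\top p_K,\qquad|c_j|\le Cy_\circ/\sqrt K.$$
Consequently $r_{k_1}=(I+\Pi)p_{k_1}$, where
$$\Pi=\sum_{j<k_1}c_jAA^\top(I-AA^\top)^{K-1-j}.$$
Since $K-k_1\ge\delta K/2$, (1) gives $\|\Pi\|\le Cy_\circ/\sqrt K=o(1)$.

While the run is in the region, $r_k=(I+\Pi)p_k$ and $y_k$ is constant. The clock advances by $p_K^\top AA^\top(I+\Pi)p_k/\gamma$, which is nonnegative term by term in the eigenbasis. So the run stays in the region forever.

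Each eigencomponent of $r_k$ is thus a fixed multiple $1+o(1)$ of that of $p_k$. The loss and its one-step decrease are both within a factor $1+o(1)$ of their forecasts. The forecast relative decrease is at most $\frac34$, so $E_k=o(1)$ uniformly in $k\ge k_1$.

**Expiring members have left at step $K$.** For $k_1\le k<K$ put $\hat y_{k+1}=(1+\varepsilon'\rho_k)\hat y_k$, so that $\hat y_K=Y$. This sequence is nondecreasing, and it grows by a factor of at least $1+\varepsilon'\omega$ at each of the last $\delta K/2$ steps. Hence
$$\sum_{j=k_1}^K\varepsilon'\hat y_j^2\le CY^2+\varepsilon'KY^2(1+\varepsilon'\omega)^{-\delta K}\le CY^2.\tag{10}$$

We show by induction that $\hat y_k/2\le y_k\le2\hat y_k$ and $|t_k-\hat t_k|<P\gamma$ for $k_1\le k\le K$. Suppose this holds for $k_1\le j<k$. At those steps the bumps vanish, we may take $\mu_j=C\varepsilon'\hat y_j^2$, and
$$y_{j+1}=\big(1+\varepsilon'\langle r_j,e(t_j)\rangle\big)y_j.$$
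By (8) and (10), $\|\xi_j\|_*\le C(y_\circ/\sqrt K+Y^2/K)\le CL^{-3/2}$ for $j\le k$. This gives the claim for $t_k$. It also gives
$$|\langle r_j,e(t_j)\rangle-\rho_j|\le C(L^{-3/2}+\varepsilon'\hat y_j^2).\tag{11}$$
Multiply (11) by $\varepsilon'$ and sum over $j$. This yields
$$|\log(y_k/\hat y_k)|\le C\big(L^{-1}+\varepsilon'KL^{-3/2}+\varepsilon'Y^2\big)=O(L^{-1/2}),$$
which closes the induction.

Now (11) holds at $j=K$ too, so $\langle r_K,e(t_K)\rangle\ge\omega/2$. The component of $g_K$ along $u_y$ has size at least $\varepsilon'Y\omega/4$. By Lemma 4,
$$R_{\rm true}(K)\ge\|g_K\|^2\ge c\sqrt L/K.$$
On the other hand, $Q(v_K)/\|p_K\|^2\le2/(K\omega^2)$, so $R_{\rm pred}(K)\le C/K$. Thus $E_K\ge\frac12\log L-C>\tau_2$.

Suppose finally that $p_0$ is an eigenvector of $AA^\top$. Then every $\bar p_j$ equals $p_0$, the run stays in the plane of $u_t$ and $u_y$, and $r_k$ is a multiple of $p_0$. That multiple is positive by Lemma 4. For $t\ge\hat t_{k_1+3P}$ we have $U=\varepsilon'(\psi_1+\psi_2)p_0$, and $t_K$ lies in this range. So $t_k$ and $y_k$ increase from step $K$ on, and
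$$R_{\rm true}(k)\ge\|g_k\|^2/\|r_k\|^2\ge(\varepsilon'Y/2)^2\ge c\sqrt L/K\qquad(k\ge K).$$
Here $R_{\rm pred}$ is constant, so $E_k>\tau_2$ for all $k\ge K$. This proves (a). ∎

### B.4 The probes

The bumps have disjoint closed supports. Near any point, $F_b$ therefore depends on at most one sign, whose index is determined by the point. So $q$ probes can be simulated by reading $q$ signs.

**Deterministic algorithms.** Answer each new sign alternately $+1$ and $-1$. At least $N-q\ge\nu+1$ signs remain unread, and $N$ and $\nu$ are even. The answers can therefore be completed to either sum $\pm\nu$. Both completions are admissible, because $N\le\nu L$.

**Randomised algorithms.** First let $b$ be uniform among the vectors with $N_+$ plus signs. Fix the algorithm's random seed. We may assume that it reads exactly $q$ distinct signs. By exchangeability the answers form a sample without replacement, and the number $X$ of plus signs among them is a sufficient statistic for $N_+$.

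Raise $N_+$ by one. The two hypergeometric laws of $X$ have a monotone likelihood ratio, so their total variation distance is the largest gap between their distribution functions. Flipping one random minus sign couples them so that $X$ rises by at most one. That gap is therefore at most $\max_j\Pr(X=j)$.

Let $\pi=N_+/N\in[\frac14,\frac34]$, and let $\mathrm{Bin}_{s,\pi}$ be the binomial mass function. Stirling's formula gives
$$\Pr(X=j)=\frac{\mathrm{Bin}_{q,\pi}(j)\,\mathrm{Bin}_{N-q,\pi}(N_+-j)}{\mathrm{Bin}_{N,\pi}(N_+)}\le C\sqrt{\frac N{q(N-q)}}\le\frac C{\sqrt q}.$$
Passing from sum $-\nu$ to sum $+\nu$ takes $\nu$ such steps. The two output laws thus differ by at most $C\nu/\sqrt q=o(1)$.

By Hoeffding (1963), a sum of $j$ signs drawn without replacement deviates from its mean by $s$ or more with probability at most $2e^{-s^2/(2j)}$. Each partial sum has mean at most $\nu$ in absolute value. So $b$ is inadmissible with probability at most $2N\exp(-cL^{3/2})=o(1)$. Conditioning both distributions on admissibility proves (c). ∎

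## C THE PREDICTOR, PROVED

This appendix proves Theorem 2(ii). If $q>K$, training suffices, so assume $q\le K$. The sum defining $\Lambda_{\tau_1}(q-\delta K)$ has at least $\delta K$ terms, each at least $\omega$. Hence
$$\varepsilon K\le CL.$$
For large $q$, Lemma 5 applies and $\|DF\|^2\le\frac23$ on the ball $\|x\|\le10\sqrt K$. The proof uses $F$ only on that ball.

Choose $\tau'\in(\tau_1,\tau_2]$ with $\omega^{-(\tau'-\tau_1)}\le1+\delta/6$, and put $k_*=\min\{K,H_{\tau'}\}$. Summing the rates before step $k\le k_*$ gives
$$\|p_k\|^{\exp(\tau')}\le\|r_k\|\le\|p_k\|^{\exp(-\tau')}.$$
With $k_0=\max\{0,\lceil q-\delta K\rceil\}$, it follows that
$$\|r_k\|\ge c\quad(k\le k_*),\qquad\varepsilon\sum_{k_0\le k<k_*}\|r_k\|\le(\chi-3\delta/4)L.\tag{12}$$

### C.1 The algorithm

Set $N=\lfloor\delta q/3\rfloor$, $h=\lceil K/N\rceil$ and $\sigma=\varepsilon h^{3/2}$. Then
$$\varepsilon h\le CL/q\le N^{-1/2},\qquad\sigma\le CL\sqrt K\,q^{-3/2}.$$

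Train for $k_0$ steps and put $z_0=x_{k_0}$. Then advance in blocks of $h$ steps, as long as the block ends by step $K$. A block maps $z$ to $z^+$ as follows.

1. Probe at $z$ and put $B=DF(z)$. Compute the linearised run $\hat r_j=(I-BB^\top)^jF(z)$ and $\hat z_j=z-\sum_{i<j}B^\top\hat r_i$, for $j\le h$.
2. For $\chi=1$, set $\zeta=0$. For $\chi=\frac32$, draw $i$ uniformly from $\{0,\dots,h-1\}$. If $h-i<h/\sqrt N$, set $\zeta=0$. Otherwise probe at $\hat z_i$ and set
$$\zeta=-h\,(I-B^\top B)^{h-1-i}\big(DF(\hat z_i)-B\big)^\top\hat r_i.$$
3. Put $z^+=\hat z_h+\zeta$.

This produces estimates $z_b$ of $x_{k_0+bh}$. There are at most $N$ blocks, so at most $k_0+2N\le q$ probes are used. Discarding late indices in step 2 ensures that $\zeta$ is damped along the fast modes, where it could otherwise raise the loss.

### C.2 The error of one block

Write $\Phi(x)=x-DF(x)^\top F(x)$. Let $\Delta=\|\hat r_0\|^2-\|\hat r_h\|^2$ be the block's forecast decrease.

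**Lemma 7** (One block). *If $\|z\|\le5\sqrt K$ and $\|F(z)\|\le2$, then for every draw*
$$\begin{gathered}\|z^+-z\|\le2\sqrt{h\Delta},\qquad\|z^+-\Phi^h(z)\|\le C\sigma\sqrt\Delta,\\ \|F(z^+)\|^2\le\|F(z)\|^2-\Delta/2+C\varepsilon^2h^2\sqrt N.\end{gathered}$$
*For $\chi=\frac32$, also $\|\mathbb Ez^+-\Phi^h(z)\|\le C\sigma(\Delta+1/N)$.*

*Proof.* Put $D=\sqrt{h\Delta}\le2\sqrt h$. Since $\sum_{j<h}\|B^\top\hat r_j\|^2\le\Delta$, we have $\|\hat z_j-z\|\le D$. So $\|\zeta\|\le2\varepsilon hD\le D$, which gives the first bound.

By (1) and the discarding rule, $\|B\zeta\|\le2\varepsilon hN^{1/4}\sqrt\Delta$. Taylor's theorem then gives
$$\|F(z^+)-\hat r_h\|\le\|B\zeta\|+2\varepsilon D^2\le6\varepsilon hN^{1/4}\sqrt\Delta.$$
Hence $\|F(z^+)\|^2\le\|F(z)\|^2-\Delta+C\varepsilon hN^{1/4}\sqrt\Delta$. Young's inequality gives the bound on the loss.

Let $z'_j=\Phi^j(z)$ and $\xi_j=z'_j-\hat z_j$. Define $n_j$ by $F(z'_j)=\hat r_j+B\xi_j+n_j$, and put $u_j=(DF(z'_j)-B)^\top F(z'_j)$. Then
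$$\xi_{j+1}=(I-B^\top B)\xi_j-B^\top n_j-u_j.\tag{13}$$
As long as $\|\xi_j\|\le D$, Lemma 4 keeps $\|F(z'_j)\|\le2$, and we have $\|n_j\|\le2\varepsilon D^2$ and $\|u_j\|\le4\varepsilon D$. By (1) and induction,
$$\|\xi_j\|\le4\varepsilon\sqrt hD^2+4\varepsilon hD\le12\varepsilon hD\le D\qquad(j\le h).$$
Since $z^+-\Phi^h(z)=\zeta-\xi_h$ and $\varepsilon hD=\sigma\sqrt\Delta$, the second bound follows.

It remains to bound the mean. From (13) and $\|B\|\le1$,
$$\|\xi_{j+1}+u_j\|^2\le\|\xi_j\|^2-\|B\xi_j\|^2+\|n_j\|^2.$$
Summing over the block,
$$\sum_{j<h}\|B\xi_j\|^2\le\sum_{j<h}\big(2\|\xi_{j+1}\|\|u_j\|+\|n_j\|^2\big)\le C\varepsilon^2h^2D^2.$$

Put $\hat u_j=(DF(\hat z_j)-B)^\top\hat r_j$. Then
$$u_j-\hat u_j=\big(DF(z'_j)-DF(\hat z_j)\big)^\top F(z'_j)+\big(DF(\hat z_j)-B\big)^\top(B\xi_j+n_j).$$
The preceding bounds, Cauchy–Schwarz and $D\le2\sqrt h$ give $\sum_{j<h}\|u_j-\hat u_j\|\le C\varepsilon^2h^2D$.

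The mean $\mathbb E\zeta$ equals $-\sum_{j<h}(I-B^\top B)^{h-1-j}\hat u_j$ with fewer than $h/\sqrt N$ terms removed. Each removed term has norm at most $2\varepsilon D$. Comparing with (13) unrolled,
$$\|\mathbb E\zeta-\xi_h\|\le C\Big(\varepsilon\sqrt hD^2+\varepsilon^2h^2D+\frac{\varepsilon hD}{\sqrt N}\Big)\le C\sigma\Big(\Delta+\sqrt{\frac\Delta N}\Big)\le C\sigma\Big(\Delta+\frac1N\Big).\qquad∎$$

Let $\Delta_b$ be the forecast decrease of block $b$. Since $\varepsilon^2h^2N^{3/2}=o(1)$, induction on $b$ gives, for every sequence of draws,
$$\|F(z_b)\|^2+\tfrac12\sum_{i<b}\Delta_i\le2,\qquad\|z_b\|\le\sqrt K+2\sum_{i<b}\sqrt{h\Delta_i}\le5\sqrt K.\tag{14}$$
So Lemma 7 applies to every block, and $\sum_b\Delta_b\le4$.

### C.3 Errors grow at the rate of the residual

**Lemma 8** (Two nearby points). *Let $e=x'-x$, with $\|F(x)\|\le1$ and $\|DF(x')\|^2\le\frac23$. Then*
$$\|\Phi(x')-\Phi(x)\|^2\le\Big(1+2\varepsilon\|F(x)\|+3\varepsilon^2+\tfrac14\varepsilon^2\|e\|^2\Big)\|e\|^2.$$

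*Proof.* Let $g,g'$ be the two gradients, and let $s=\|F(x')-F(x)\|$. Both $DF(x)e$ and $DF(x')e$ lie within $\varepsilon\|e\|^2/2$ of $F(x')-F(x)$. Hence
$$2\langle e,g'-g\rangle\ge2s^2-\varepsilon(2\|F(x)\|+s)\|e\|^2.$$
Also $\|g'-g\|^2\le(\sqrt{2/3}\,s+\varepsilon\|e\|)^2\le s^2+3\varepsilon^2\|e\|^2$. Expand $\|e-(g'-g)\|^2$ and use $\varepsilon s\|e\|^2-s^2\le\varepsilon^2\|e\|^4/4$. ∎

Put $\vartheta=q^{-\delta/10}$ and $e_b=z_b-x_{k_0+bh}$. We claim that
$$\|e_b\|\le\vartheta^5\sqrt K\qquad\text{whenever }k_0+bh\le k_*,\tag{15}$$
always if $\chi=1$, and with probability $1-o(1)$ if $\chi=\frac32$.

While an error is at most $2\vartheta^5\sqrt K$, Lemma 8 multiplies it at step $k$ by at most $\exp(\varepsilon\|r_k\|+1/K)$. Let $\Gamma_b\in[1,2]$ be the product of these factors over block $b$. It depends only on the true run, so it is not random. If $\|e_b\|\le\vartheta^5\sqrt K$, then
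$$\|\Phi^h(z_b)-\Phi^h(x_{k_0+bh})\|\le\Gamma_b\|e_b\|.$$

Let $X_b=\|e_b\|/\prod_{i<b}\Gamma_i$. By (12), these products are at most $Cq^{\chi-3\delta/4}$ in the range of (15). Stop at the first $b$ that violates (15), or at the last $b$ in its range. If that range is empty there is nothing to prove.

**Deterministic case.** Before the stop, Lemma 7 gives $X_{b+1}\le X_b+C\sigma\sqrt{\Delta_b}$. By (14), $X_b\le C\sigma\sqrt N$ at the stop. There
$$\|e_b\|\le CL\sqrt K\,q^{-3\delta/4}<\vartheta^5\sqrt K,$$
so no violation occurs.

**Randomised case.** Let $\mathbb E_b$ condition on the earlier blocks. Splitting the block's error into its mean and a centred part, Lemma 7 gives, before the stop,
$$\mathbb E_bX_{b+1}^2\le\big(X_b+C\sigma(\Delta_b+1/N)\big)^2+C\sigma^2\Delta_b.$$
Put $V_b=(X_b^2+\sigma^2)^{1/2}$. Use Jensen's inequality, and the bound $\sqrt{u+v}\le\sqrt u+v/(2\sigma)$ for $u\ge\sigma^2$ and $v\ge0$. This gives
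$$\mathbb E_bV_{b+1}\le V_b+C\sigma(\Delta_b+1/N).$$
Since $\sum_b\Delta_b\le4$ for every sequence of draws, the stopped value has $\mathbb EV\le C\sigma$. By Markov's inequality, a violation has probability at most
$$\frac{C\sigma q^{3/2-3\delta/4}}{\vartheta^5\sqrt K}\le CLq^{-\delta/4}=o(1).$$
This proves (15).

### C.4 From positions to the horizon

Call the steps $0,\dots,k_0$ and $k_0+bh\le K$ *marked*. At each marked step $k$ the predictor has a position $\tilde x_k$, exact or estimated. Let $T_1=\lceil\vartheta^2K\rceil$ and $T=\lceil\vartheta^4K\rceil$, so that $h\le T$ and $3T\le T_1$.

For $k\le3T_1$ set $\tilde g_k=v_k$. For larger $k\le K$, let $k'$ be the last marked step up to $k$, and $k''$ the last marked step up to $k'-T$. Set
$$\tilde g_k=\frac{\tilde x_{k''}-\tilde x_{k'}}{k'-k''}.$$
We show that, when (15) holds,
$$\|\tilde g_k-g_k\|\le CL^{3/2}\vartheta/\sqrt K\qquad(k\le k_*).\tag{16}$$

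For $k\le3T_1$ this is Lemma 5 with $i=0$. For larger $k$, (15) places $\tilde g_k$ within $2\vartheta/\sqrt K$ of the average of $g_j$ over $k''\le j<k'$. These $j$ satisfy $k-j\le3T$. Take $i=k-2T_1$, so that $i\ge T_1$ and $j-i\ge T_1$. By (1), $\|M^{k-i}-M^{j-i}\|\le3T/T_1$. Lemma 5 then gives
$$\|g_j-g_k\|\le12\varepsilon Z\sqrt{2T_1}+\frac{3T}{T_1}\cdot\frac Z{\sqrt{T_1}}\le\frac{CL^{3/2}\vartheta}{\sqrt K},$$
which proves (16).

The predictor forms $\tilde R(k)$ as in Lemma 6. It outputs the first $k\le K$ at which $|\log(\tilde R(k)/R_{\rm pred}(k))|$ is undefined or exceeds $(\tau_1+\tau')/2$. If there is none, it outputs $K+1$.

By (12) and (16), Lemma 6 applies at every $k\le k_*$ with $\theta=o(1)$. In that range the test never fires where $E_k\le\tau_1$, and it always fires where $E_k>\tau'$. Hence
$$\min\{H_{\tau_1},K+1\}\le\hat H\le\min\{H_{\tau'},K+1\}.$$
Since $\tau'\le\tau_2$, the horizon is located. ∎

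## D THE REMAINING RESULTS, PROVED

**Proof of Theorem 1(i).** Put $\delta'=\delta/8$ and take
$$A=\begin{pmatrix}\sqrt{0.3}&0&0\\0&\sqrt{\delta'/K}&0\end{pmatrix},\qquad p_0=\begin{pmatrix}0\\1\end{pmatrix}.$$
Then $\ker A\neq0$, and $p_0$ is an eigenvector of $AA^\top$. For $k\le K$ we have $\|p_k\|\ge1-\delta'$, and $\sqrt K\|v_K\|\ge\sqrt\delta/4$. So the read is $\omega$-live. Moreover,
$$\Lambda_0(q+\delta'K)\ge\frac{(1-\delta')\big((1-\delta')K-q\big)}{\alpha}\ge(1-\delta')^2(1+\delta)\chi L\ge(\chi+\delta')L.$$
Apply Theorem 2(i) with $\delta'$. A correct output is $K+1$ on a faithful member and at most $K$ on an expiring one. Parts (a) and (c) give the claim. ∎

**Proof of Theorem 1(ii).** We may assume $q\le K$. Put $\delta'=\delta/4$. Since $\|p_k\|\le1$,
$$\Lambda_{\tau_1}(q-\delta'K)\le\frac{(1+2\delta')K-q}{\alpha}\le(1-\delta/2)\chi L\le(\chi-\delta')L.$$
Apply Theorem 2(ii) with $\delta'$. ∎

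**Proof of Proposition 3.** (i) With the cutoff $\varphi$ of App. B.2, let $F(x)=p_0+\varphi(\|x\|/\|v_0\|)Ax$. The first step reaches $x_1=-v_0$, where $F=p_0$ and $DF=0$. The loss never changes, so $E_k=\infty$ for all $k$.

The lazy rescaling by a factor $s$ is $p_0+\varphi(\|x\|/(s\|v_0\|))Ax$. It is affine on the ball of radius $s\|v_0\|/4$. The linearised run converges, so for large $s$ it stays inside that ball, and $E_k=0$ for all $k$.

(ii) If $\varepsilon K$ is small, Lemma 5 gives $\|g_k-v_k\|\le\theta/\sqrt K$ for $k\le K$, with $\theta=6\varepsilon ZK$. Lemma 6 then gives $E_k=O(K/\alpha)$, which is at most $\tau$ once $\alpha\ge CK$.

Conversely, apply Theorem 2(i) with $\delta=\frac14$, $\tau_1=\tau/2$, $\tau_2=\tau$ and $q=q_0$. For $K\ge2q_0$ we have $\Lambda_0(q_0+K/4)\ge\omega K/(4\alpha)$. This exceeds $2\log q_0$ when $\alpha\le cK$, so an expiring member exists. ∎

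## E THE BOUNDARY OF EACH CLAIM

**The bounds are asymptotic.** The threshold $q_0$ is large and has not been optimised. It depends on $\omega$, so windows whose depth grows without bound are not covered.

**The constant is exact in the worst case over reads.** For a single read, the two halves of Theorem 2 use $\Lambda_0$ and $\Lambda_{\tau_1}$. At a common starting step these differ by a factor of at most $\omega^{-\tau_1}$, which tends to $1$ as the tolerance shrinks. We do not determine the constant for each read at a fixed tolerance.

**Cost is counted in probes.** The impossibility applies all the more to forward and backward passes. The predictor uses the whole Jacobian at each probe, and we claim no optimal count of its matrix–vector products.

**The hard models are constructed.** They add a small smooth nonlinearity to a prescribed linearisation. The results do not say that horizons of standard architectures are hard to predict on typical data. They show that a guarantee beyond the reach must use more about the model than its read and its curvature scale.
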